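# Convex Peer Loss Functions: Which Unknown Label Noise Can a Convex Objective Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer loss (Liu & Guo, 2020) learns from noisy labels without the noise rates, but its main guarantees concern the 0-1 loss. We ask how much ignorance of the noise is compatible with a *convex* objective that may couple any number of peer samples. For separable data with $K$ classes and positive invertible noise matrices, we give an exact answer. A family of noise models is convexly learnable if and only if any two of its matrices $Q,Q'$ that produce the same noisy label frequencies have a ratio, $QQ'^{-1}$ or $Q'Q^{-1}$, with no positive off-diagonal entry. The noise family of peer loss, with a known class prior, passes this test and is maximal. For this family, one extra peer term gives a convex risk whose minimizers have zero error. If two classes are balanced only to within $\delta$, its error at margin $\gamma$ is $O(\delta/\gamma)$, which is optimal among all convex objectives. With three or more classes, no convex objective handles even two pair-flip rates.

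## 1. Introduction

A loss for noisy labels should be easy to minimize and should not need the noise rates. Each goal can be met separately. Loss correction gives convex objectives when the rates are known (Natarajan et al., 2013; Patrini et al., 2017). Peer loss removes the rates by subtracting the loss of one random sample's prediction on another's label. With the 0-1 loss it finds the best classifier for balanced classes, and loses at most the class imbalance otherwise (Liu & Guo, 2020, Theorems 2 and 3).

Meeting both goals is harder. Liu and Guo's convexity result, their Lemma 4, ties the weight of the peer term to the noise rates. Unweighted logistic peer loss is linear in the score and is generally unbounded below (Bakshi & Maity, 2023). Yet the usual impossibility results for convex losses treat one sample at a time, so they do not settle what peer samples can achieve.

In this paper we determine which families of class-conditional noise one convex objective can handle. Our contributions are as follows.

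1. We characterize these families by an order defined through M-matrices (Theorems 1–3). The lower bound uses two fixed problems and holds for convex functionals of the whole joint law of scores and noisy labels.
2. We give a convex peer loss that recovers a separator exactly under asymmetric and multi-class noise, given the class prior (Theorem 4).
3. We show that uncertainty $\delta$ about the prior costs the best convex objective an error of order $\min\{1,\delta/\gamma\}$ (Theorem 5).
4. We show that no positive noise model can be added to the peer loss family (Theorem 6), and we settle pair-flip noise (Corollary 1).

The proof of Theorem 2 follows the conclusion. The other proofs are in the Appendix.

### 1.1 Related Work

**Convex losses under noise.** Long & Servedio (2010) showed that symmetric noise defeats every convex potential, and Mansour et al. (2022) extended this to asymmetric losses. The unhinged loss is invariant to symmetric noise (van Rooyen et al., 2015) but can be inaccurate on separable data (Long & Servedio, 2021). Convex surrogates also fail under Massart noise (Diakonikolas et al., 2019), and lose a factor $1/\gamma$ under adversarial noise (Long & Servedio, 2011; Ben-David et al., 2012). These lower bounds concern averages of one-sample losses. Ours allow arbitrary coupling between samples. We borrow Long and Servedio's device of combining a few kinds of examples with very different margins.

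**Known noise.** For losses whose label-dependent part is linear, correction by a known invertible matrix preserves convexity (Natarajan et al., 2013; Patrini et al., 2016; 2017). This gives the one-model case of Theorem 1. Without invertibility the problem can be hard for statistical query algorithms (Diakonikolas et al., 2025). Our base loss is the double hinge of du Plessis et al. (2015), recently used for margin halfspaces by Kou et al. (2026). Its multi-class form is a rescaled abstention surrogate of Fathony et al. (2018).

**Tools.** The invariance behind peer loss is Lemma 2 of Liu & Guo (2020); Menon et al. (2015) give its analogue for balanced error. Monotonicity of law-invariant convex functionals in the convex order is standard for risk measures (Dana, 2005). For inverse M-matrices, see Dellacherie et al. (2014).

## 2. Preliminaries

Let $(X,Y)\sim\mathcal D$ with $Y\in[K]=\{1,\dots,K\}$. The class prior is a row vector $p$ with positive entries. The learner sees a noisy label $\tilde Y$ with
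$$\mathbb P(\tilde Y=j\mid X,Y=i)=Q_{ij},$$
where $Q$ is an invertible stochastic matrix. We call $\nu=(p,Q)$ a *model* and $\tilde p=pQ$ its *noisy marginal*. The model is *positive* if every entry of $Q$ is positive.

A *score* is a bounded map $f$ from features to $\mathbb H=\{t\in\mathbb R^K:\sum_kt_k=0\}$. Writing $f_k$ for $f_k(X)$, its clean error is $R(f)=\mathbb P(f_Y\le\max_{k\ne Y}f_k)$. For $K=2$ we also use labels $\pm1$ and identify $(z,-z)$ with the real score $z$.

A *problem* consists of $\mathcal D$, $Q$ and a linear space $\mathcal F$ of scores. It has *margin* $\gamma$ if some $f^*\in\mathcal F$ satisfies
$$\min_{k\ne Y}(f^*_Y-f^*_k)\ge2\ \text{ a.s.},\qquad \mathbb E\max_k(f^*_Y-f^*_k)\le2/\gamma. \tag{1}$$
For halfspaces on the unit ball, the usual geometric margin $\gamma$ implies (1).

We use the convex base loss
$$\ell(t,y)=\rho(t)-t_y,\qquad \rho(t)=\max\Big\{\max_it_i,\ 1+\max_{i\ne k}\tfrac{t_i+t_k}2\Big\}.$$
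It is nonnegative and at least $1$ on a mistake, so $R(f)\le R_\ell(f):=\mathbb E\,\ell(f(X),Y)$. By (1),
$$\rho(sf^*)=sf^*_Y\quad\text{and}\quad R_\ell(sf^*)=0\qquad\text{for all }s\ge1. \tag{2}$$

### 2.1 Peer Loss

For a sample $n$ and independent peer samples $n_1,n_2$, peer loss is
$$\ell_{\rm peer}=\ell(f(x_n),\tilde y_n)-\ell(f(x_{n_1}),\tilde y_{n_2}).$$
Liu and Guo analyze it for the matrices
$$Q=\kappa I+\mathbf 1e,\qquad e=(e_1,\dots,e_K)\ge0,\qquad \kappa=1-\textstyle\sum_je_j>0, \tag{3}$$
where $\mathbf 1$ is the all-ones column. For two classes we instead write, as they do, $e_y=\mathbb P(\tilde Y\ne y\mid Y=y)$ for $y=\pm1$. Then (3) covers all rates with $\kappa=1-e_{+1}-e_{-1}>0$. The *peer family* $\mathcal P_p$ consists of the models with prior $p$ and a matrix of the form (3).

### 2.2 Convex Criteria

A *criterion* $\Phi$ assigns a value in $(-\infty,\infty]$ to the joint law of a bounded $\mathbb H$-valued variable $T$ and a label $\tilde Y$. It is *convex* if, for every fixed $\tilde Y$ on any probability space, $T\mapsto\Phi(T,\tilde Y)$ is convex and is lower semicontinuous under bounded almost sure convergence.

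This includes every continuous loss on finitely many peer samples whose expectation is convex on all distributions. The loss itself need not be convex. The definition also allows batch statistics, closed convex constraints, and arbitrary dependence on $\tilde p$.

Write $\Phi(f)=\Phi(f(X),\tilde Y)$. The *error of $\Phi$* on a problem is
$$\inf_{f\in\mathcal F}\ \sup\{R(h):h\in\mathcal F,\ \Phi(h)\le\Phi(f)\}.$$
When $\Phi$ attains its minimum, this is the worst error of a minimizer.

**Definition 1.** A family $\mathcal N$ of models is *convexly learnable* if, for all $\gamma,\varepsilon>0$, one convex criterion has error at most $\varepsilon$ on every problem with margin $\gamma$ and model in $\mathcal N$.

## 3. Convex Learning without Noise Rates: a Characterization

In this section we reduce convex learnability to a sign condition on pairs of matrices.

### 3.1 An Order on Noise Matrices

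**Definition 2.** Write $Q\succeq Q'$ if $QQ'^{-1}$ has no positive off-diagonal entry. A family is *ordered* if any two of its models with the same noisy marginal satisfy $Q\succeq Q'$ or $Q'\succeq Q$.

The ratio has unit row sums, so the condition says that it is an M-matrix. Equivalently, $Q'=(I-\Lambda)^{-1}Q$ for a Markov generator $\Lambda$. Thus $Q'$ runs a Markov chain on the true label for an exponential time and then applies $Q$.

**Lemma 1.** *If $Q\succeq Q'$, then $P=Q'Q^{-1}$ is stochastic and $0<\det P\le\min_yP_{yy}$. In particular $|\det Q'|\le|\det Q|$, with equality only if $Q'=Q$.*

**Example 1.** For two classes, the off-diagonal entries of $Q'Q^{-1}$ are $(e'_y-e_y)/\kappa$, in row $y=\pm1$. When $\kappa>0$, the relation $Q'\succeq Q$ therefore means that neither noise rate of $Q'$ exceeds the corresponding rate of $Q$.

### 3.2 The Order Decides Learnability

Define the corrected risk $L_Q(T)=\mathbb E[\rho(T)-(Q^{-1}T)_{\tilde Y}]$. For $m\ge1$, let
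$$\Phi_m(T,\tilde Y)=\sup\big\{|\det Q|^{-m}L_Q(T):(p,Q)\in\mathcal N,\ pQ=\text{law of }\tilde Y\big\},$$
with value $0$ if no model qualifies.

**Theorem 1.** [Ordered families are learnable] *Let $\mathcal N$ be ordered. Then $\Phi_m$ is convex and has error at most $2/(m\gamma)$ on every problem with margin $\gamma$ and model in $\mathcal N$. If $\mathcal N$ is finite and $\gamma$ is given, error at most $3/(m\gamma)$ is achieved by a convex criterion that is the expectation of a loss on finitely many peer samples.*

For the converse, say that $\nu'=(p',Q')$ *undercuts* $\nu=(p,Q)$ if they have the same noisy marginal and, for every label $j$, there are $k\ne i$ with
$$(Q'Q^{-1})_{ki}>0\quad\text{and}\quad Q_{ij}>0.$$

**Theorem 2.** [Two models defeat every convex criterion] *Suppose $\nu$ and $\nu'$ undercut each other. There are two finitely supported problems on $\mathbb R^{2K-1}$, with these models, positive margin, and all affine scores as $\mathcal F$, such that every convex criterion has error at least*
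$$\frac{\min_k\min\{p_k,p_k'\}}{3K^2}$$
*on one of them.*

The problems do not depend on the criterion. The error bound does not shrink as the models approach each other, although the margin does.

**Theorem 3.** [Characterization] *A family of positive models is convexly learnable if and only if it is ordered. For two classes with $e_{+1}+e_{-1}<1$, this holds without positivity.*

**Why does convexity force an order?** Averaging scores within a noisy label cannot increase a convex criterion. Suppose $\nu'$ undercuts $\nu$. We show that mixing accurate scores from the two problems, and then averaging, produces the law of an inaccurate score for $\nu$. A successful criterion must therefore have a strictly lower optimum under $\nu$ than under $\nu'$. This cannot hold in both directions.

## 4. Convex Peer Loss Function

For the peer family, the two original peer samples suffice and recovery is exact.

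### 4.1 Convex Peer Loss

Peer loss discards the feature $x_{n_2}$. We use it in one further term. Given $\lambda>0$ and a positive nominal prior $\hat p$, let $\bar\ell(t)=\sum_k\hat p_k\ell(t,k)$ and define
$$\ell_{\text{c-peer}}=\ell_{\rm peer}+\frac\lambda2\,\bar\ell(f(x_{n_1}))\,\bar\ell(f(x_{n_2})).$$
For two classes and uniform $\hat p$, $\bar\ell(z)=\max\{|z|,1\}$. Let $\Phi_{\rm peer}$ be the expectation of this loss. For a vector $q$, put $J_q(f)=\mathbb E\sum_kq_k\ell(f(X),k)$.

### 4.2 Property of Convex Peer Loss

**Lemma 2.** *$\Phi_{\rm peer}$ is a convex criterion. Under (3),*
$$\Phi_{\rm peer}(f)=\kappa\big(R_\ell(f)-J_p(f)\big)+\frac\lambda2J_{\hat p}(f)^2 .$$

When $\hat p=p$, completing the square gives
$$\Phi_{\rm peer}(f)=\kappa R_\ell(f)+\frac\lambda2\Big(J_p(f)-\frac\kappa\lambda\Big)^2-\frac{\kappa^2}{2\lambda}. \tag{4}$$
On separable data and for small $\lambda$, the unknown noise thus only sets the scale of the solution.

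**Theorem 4.** [Recovery guarantee] *Consider a problem with margin $\gamma$ and noise (3). Let $\lambda\le\kappa\gamma/2$, and suppose $|p_k-\hat p_k|\le\delta\hat p_k$ for all $k$, with $\delta\le1$. Then every $h\in\mathcal F$ satisfies*
$$R(h)\le\frac{\Phi_{\rm peer}(h)-\inf_{\mathcal F}\Phi_{\rm peer}}\kappa+\frac{5\kappa\delta}{2\lambda}.$$
*If $\hat p=p$, minimizers exist, and each has $R(h)=0$ and $\lambda J_p(h)=\kappa$.*

We note three consequences. (1) With the correct prior, every sufficiently small $\lambda$ works. (2) A minimizer then reveals $\kappa$, and hence all the rates through $e=\tilde p-\kappa p$. (3) The training objective averaged over peers drawn with replacement is $\Phi_{\rm peer}$ at the empirical distribution, so it is convex too.

### 4.3 The Price of an Uncertain Prior

Let $\delta_p=\mathbb P(Y=+1)-\mathbb P(Y=-1)$. Let $\mathcal N_\delta$ contain the binary models with $|\delta_p|\le\delta$ and $e_{+1}+e_{-1}\le1/2$. On this family, the 0-1 peer loss has excess error at most $\delta$, whatever the margin. That guarantee has no convex counterpart.

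**Theorem 5.** [Optimal error with an uncertain prior] *There are absolute constants $c,\gamma_0>0$ such that, for $0<\delta\le1$ and $0<\gamma\le\gamma_0$:*

1. *With uniform $\hat p$ and $\lambda=\gamma/4$, $\Phi_{\rm peer}$ has error at most $\min\{1,10\delta/\gamma\}$ on every problem with margin $\gamma$ and model in $\mathcal N_\delta$.*
2. *Every convex criterion has error at least $c\min\{1,\delta/\gamma\}$ on one of two fixed such problems, with affine scores on $\mathbb R^3$.*

### 4.4 Maximality

**Theorem 6.** [The peer family cannot be enlarged] *For every $K$ and $p$, the family $\mathcal P_p$ is convexly learnable. For every positive model $\nu'\notin\mathcal P_p$, the family $\mathcal P_p\cup\{\nu'\}$ is not.*

The added model may differ in its prior or in the form of its matrix. In this sense, neither restriction of the peer family can be relaxed.

## 5. Examples

Suppose the prior is uniform and the confusion pattern $\Gamma$ is known, so that only the level in $Q_\epsilon=(1-\epsilon)I+\epsilon\Gamma$ is unknown. Let $\Pi$ be the cyclic shift of the classes. The choice $\Gamma=\Pi$ is the pair-flip benchmark of Han et al. (2018).

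**Corollary 1.**

1. *For $K\ge3$ and $\Gamma=\Pi$, no family containing two levels $0\le\epsilon<\epsilon'<1/2$ is convexly learnable.*
2. *For $K=3$, $\Gamma=\frac23\Pi+\frac13\Pi^2$ and $\epsilon_0\le1/2$, the family of levels $0<\epsilon\le\epsilon_0$ is convexly learnable if and only if $\epsilon_0\le3/7$.*

In both cases the true label remains the most likely noisy label, so minimizing the noisy 0-1 risk recovers a separator. The obstruction therefore comes from convexity and not from a lack of identifiability.

## 6. Conclusion and Discussion

For positive models, a convex objective tolerates unknown noise exactly when the candidates with each noisy marginal form a chain in the M-matrix order. The peer family is a maximal example, and convex peer loss has the optimal dependence on binary prior uncertainty.

The results concern population objectives on separable data. The lower bounds cover one convex minimization of a function of scores and noisy labels. They do not cover penalties on weights, auxiliary outputs or multi-stage algorithms, and they are not running-time bounds. For $K\ge3$ and matrices with zeros, Theorems 1 and 2 remain valid, but we do not claim that they cover every family.

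## Proof for Theorem 2

Let $S$ and $U$ be finitely supported $\mathbb H$-valued variables, each accompanied by a noisy label. Write $S\le_{\rm cx}U$ if they can be coupled with a common noisy label so that $\mathbb E[U\mid S,\tilde Y]=S$. This relation is preserved when both variables are multiplied by the same constant.

**Lemma 3.** *If $S\le_{\rm cx}U$ and $\Phi$ is convex, then $\Phi(S,\tilde Y)\le\Phi(U,\tilde Y)$.*

*Proof.* Take copies $U_1,U_2,\dots$ of $U$ that are conditionally independent given $(S,\tilde Y)$. By convexity, the average of the first $n$ has criterion value at most $\Phi(U,\tilde Y)$. These averages are bounded and converge to $S$ almost surely. Apply lower semicontinuity. ∎

**Lemma 4.** *Let $S,U$ be $\mathbb H$-valued functions on finite probability spaces $\Omega,\Omega^*$. Suppose the values of $U$ affinely span $\mathbb H$, and some coupling that gives positive mass to every pair $(\omega,\omega^*)$ has $\mathbb E[U\mid\omega]=S(\omega)$. If $\hat S,\hat U$ are sufficiently close to $S,U$ and $\mathbb E\hat S=\mathbb E\hat U$, then some coupling has $\mathbb E[\hat U\mid\omega]=\hat S(\omega)$.*

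*Proof.* Let $k(\omega,\omega^*)>0$ be the conditional probabilities of the given coupling. Put $r(\omega)=\hat S(\omega)-\sum_{\omega^*}k(\omega,\omega^*)\hat U(\omega^*)$. Then $r$ is small and has mean zero. The covariance $\Sigma$ of $\hat U$ has bounded inverse on $\mathbb H$. Hence
$$\hat k(\omega,\omega^*)=k(\omega,\omega^*)+\mathbb P(\omega^*)\big\langle r(\omega),\Sigma^{-1}(\hat U(\omega^*)-\mathbb E\hat U)\big\rangle$$
is positive. The added term preserves both marginals and adds $r(\omega)$ to the conditional mean of $\hat U$. ∎

We choose parameters in the order $G,G',\tau,\eta,\sigma,g$. None depends on $\Phi$. Each of $\tau,\eta,\sigma,g$ is taken small enough for the argument as written and for the argument with the two models exchanged.

Let $v_1,\dots,v_K$ be the standard basis of $\mathbb R^K$, and put $v_0=0$ and $u_i=\mathbf 1/K-v_i$. The $u_i$ span $\mathbb H$, and their only linear relation, up to scale, is $\sum_iu_i=0$. The cones $\mathcal C_y=\{t\in\mathbb H:t_y=\max_kt_k\}$ satisfy
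$$\bigcap_y\mathcal C_y=\{0\},\qquad\bigcap_{y\ne i}\mathcal C_y=\mathbb R_{\ge0}\,u_i. \tag{5}$$

**Step 1: weights.** Call a $K\times K$ matrix a *weight matrix* if its diagonal is zero and its other entries are positive. Let $M=Q'Q^{-1}$. Since $\nu'$ undercuts $\nu$, some weight matrix $G'$ satisfies
$$z_j:=\sum_{k\ne i}G'_{ki}M_{ki}Q_{ij}>0\qquad\text{for all }j.$$
Indeed, take off-diagonal entries equal to $1$ where $M_{ki}>0$ and small elsewhere. Choose $G$ in the same way with the models exchanged. For small $\tau>0$,
$$\hat G_{yi}=G_{yi}+\tau\big[(M^\top G')_{yi}-(M^\top G')_{yy}\big]$$
is also a weight matrix. Since $MQ=Q'$,
$$Z_{ji}:=(Q^\top G+\tau Q'^\top G')_{ji}=(Q^\top\hat G)_{ji}+\tau z_j. \tag{6}$$

**Step 2: the problems.** For $\nu$, draw $Y\sim p$. Independently draw $\xi$ uniformly from $[K]$ and $\zeta$ uniformly from $\{0,\dots,K\}$. The features are $(T,V)\in\mathbb H\times\mathbb R^K$. Given $Y=y$, they are as follows.

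| Type | Probability | $T$ | $V$ |
|---|---|---|---|
| near | $1/2$ | $\sigma u_\xi\,1\{\xi\ne y\}-gu_y$ | $\sigma v_\zeta$ |
| far in direction $i\ne y$ | $\eta G_{yi}/p_y$ | $u_i/\eta-gu_y$ | $v_y$ |
| middle | the remainder | $-gu_y$ | $v_y$ |

Draw $\tilde Y$ using $Q$. Let $\Omega$ be the set of outcomes $(Y,\tilde Y,\text{type},\xi,\zeta)$ of positive probability. This probability space does not depend on $\sigma$ or $g$. Since $T_Y-T_k\ge g$ for $k\ne Y$, the score $2T/g$ gives a positive margin. Define the primed problem in the same way from $p',Q',G'$.

Call a score $AT+BV+b$ *good* if $(A,B,b)\ne0$ and its value lies in $\mathcal C_Y$ on every near outcome. Call it *bad* otherwise. A bad score has error at least $\min_yp_y/(2K(K+1))\ge\min_yp_y/(3K^2)$.

If $\Phi$ had error below the stated bound on both problems, then by the definition of its error,
$$\text{each problem has a good score with smaller $\Phi$ than all its bad scores.} \tag{7}$$
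We will contradict (7).

**Step 3: good scores are almost multiples of $T$.** Fix $\sigma>0$, and normalize coefficients to have the norm of $(I,0,0)$. We claim that, as $g\to0$, the normalized coefficients of good scores tend uniformly to $(I,0,0)$.

Any limit point is good for $g=0$. Near outcomes with $\xi=Y$ put $\sigma Bv_\zeta+b$ in every cone, for every $\zeta$. By (5), $b=0$ and $B=0$. The other near outcomes then give $Au_i=s_iu_i$ with $s_i\ge0$. Summing over $i$ shows that the $s_i$ are equal. The normalization gives $A=I$, and compactness proves the claim.

In particular, for small $g$, every score with $A=0$ is bad.

**Step 4: a coupling at $\sigma=g=0$.** Write $T_0,V_0,T_0'$ for the features at $\sigma=g=0$. For small $\eta$, we can couple $\Omega$ and $\Omega'$ so that the noisy labels agree and the two outcomes are never both far. Let $\Omega^*$ be the support of this coupling, and put $U=T_0+\tau T_0'$.

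Fix a noisy label $j$. The event $\{\tilde Y=j\}$ in $\Omega^*$ splits into $E_0$, where $U=0$, and $E_1,\dots,E_K$, where $U$ is a positive multiple of $u_1,\dots,u_K$ respectively. For $i\ge1$,
$$0<\mathbb P(E_i)=O(\eta),\qquad\mathbb E[U1_{E_i}]=Z_{ji}u_i.$$

On $\Omega$, define $S=B_0V_0$, where $B_0v_y=(2/p_y)\sum_i\hat G_{yi}u_i$. Split $\{\tilde Y=j\}$ in $\Omega$ into cells. Cell $0$ contains the near outcomes and has mass $\pi_0=\tilde p_j/2$. Cell $y$ contains the other outcomes of class $y$ and has mass $\pi_y=p_yQ_{yj}/2$. Discard empty cells, and set
$$\alpha_{0i}=\tau z_j\frac{\pi_0}{\tilde p_j},\qquad\alpha_{yi}=Q_{yj}\hat G_{yi}+\tau z_j\frac{\pi_y}{\tilde p_j}.$$
These numbers are positive, and (6) gives $\sum_c\alpha_{ci}=Z_{ji}$.

Couple $\Omega$ with $\Omega^*$ as follows. Pair cell $c$ with the fraction $\alpha_{ci}/Z_{ji}$ of the mass of each $E_i$, $i\ge1$. Pair its remaining mass with $E_0$. This remainder is positive for small $\eta$, because $\pi_c$ does not depend on $\eta$. Within each pair of events, draw the two outcomes independently. For $\omega$ in cell $c$,
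$$\mathbb E[U\mid\omega]=\frac1{\pi_c}\sum_i\alpha_{ci}u_i=S(\omega),$$
since the terms containing $z_j$ cancel by $\sum_iu_i=0$. Every pair of outcomes with noisy label $j$ has positive mass, and the values of $U$ on this event affinely span $\mathbb H$. So Lemma 4 applies conditionally on each noisy label.

**Step 5: the contradiction.** Let $f,f'$ be any good scores for the two problems. Write $f=sf_1$ and $f'=s'f_1'$, where $s,s'>0$ and $f_1,f_1'$ are normalized. By Step 3, $\hat U=f_1+\tau f_1'$ is as close to $U$ as we wish if first $\sigma$ and then $g$ are small. This holds uniformly in $f,f'$.

The matrix with columns $\mathbb E[V1\{\tilde Y=j\}]$ equals $\frac12\operatorname{diag}(p)Q+O(\sigma)$, so it is invertible. Hence there is a unique linear map $\hat B$ such that $\hat S=\hat BV$ has the same mean as $\hat U$ given each noisy label. By continuity, $\hat B$ is close to $B_0$, so $\hat S$ is close to $S$. Lemma 4 gives $\hat S\le_{\rm cx}\hat U$.

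For $t=(1/s+\tau/s')^{-1}$, the variable $t\hat U$ is a convex combination of $f$ and $f'$ on $\Omega^*$. By Lemma 3 and convexity,
$$\Phi(t\hat S)\le\Phi(t\hat U)\le\max\{\Phi(f),\Phi(f')\}.$$
The score $t\hat S$ has $A=0$, so it is bad for the first problem. Exchanging the models gives a bad score for the second problem with the same bound. Whichever of $f,f'$ has the larger value is therefore matched or beaten by a bad score in its own problem. This contradicts (7). ∎

# Appendix

## Proof for Lemma 1

Let $M=QQ'^{-1}$. Then $\Lambda=I-M$ has zero row sums and nonnegative off-diagonal entries. Therefore $P=M^{-1}=\int_0^\infty e^{-t}e^{t\Lambda}\,dt$ is stochastic.

By Gershgorin's theorem, the eigenvalues of every principal submatrix of $M$ have real part at least $1$. So every principal minor is at least $1$. It follows that $\det P>0$, and Cramer's rule gives $P_{yy}\ge\det P$. If $\det P=1$, then every $P_{yy}=1$ and $P=I$. ∎

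## Proof for Theorem 1

For fixed $\tilde Y$, $\Phi_m$ is a supremum of convex functionals that are continuous under bounded convergence. So it is a convex criterion.

Let $Q$ be the true matrix and $Q'$ any matrix in the supremum. Conditioning on $(X,Y)$ gives
$$L_{Q'}(f)=\mathbb E[\rho(f)-(QQ'^{-1}f)_Y].$$
In particular $L_Q=R_\ell$, so $|\det Q|^m\Phi_m(h)\ge R(h)$ for every $h$. By (2) and the unit row sums,
$$L_{Q'}(f^*)=\mathbb E\sum_{k\ne Y}(QQ'^{-1})_{Yk}(f_Y^*-f_k^*).$$
If $Q\succeq Q'$, this is at most $0$. If $Q'\succeq Q$, Lemma 1 and (1) bound it by $2(1-x)/\gamma$, where $x=|\det Q|/|\det Q'|\in(0,1]$. Thus
$$|\det Q|^m\Phi_m(f^*)\le\frac2\gamma\max_{0\le x\le1}x^m(1-x)\le\frac2{m\gamma}.$$
Every $h$ with $\Phi_m(h)\le\Phi_m(f^*)$ therefore has error at most $2/(m\gamma)$.

Now let $\mathcal N$ be finite. On $\mathbb H$ we have $\|t\|_\infty\le K\rho(t)$. So some constant $C$ satisfies $|\det Q|^{-m}L_Q(T)\ge-C\,\mathbb E\rho(T)$ for all models in $\mathcal N$. For $\theta>0$ and $\nu=(p,Q)$, the functional
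$$r_\nu(T)=|\det Q|^{-m}L_Q(T)+\theta\,(\mathbb E\rho(T))^2+\frac{C^2}{4\theta}$$
is convex and nonnegative. Choose a polynomial $\chi_\nu$ equal to $1$ at the noisy marginal of $\nu$ and to $0$ at the family's other noisy marginals. Then $\Psi=\sum_\nu\chi_\nu(\tilde p)^2r_\nu^n$ is convex for every integer $n\ge1$. It is a polynomial in one-sample expectations, so it is the expectation of a loss on finitely many independent samples.

Suppose $\Psi(h)\le\Psi(f^*)$ under the true matrix $Q$. Taking $n$th roots and using $\mathbb E\rho(f^*)\le2/\gamma$ gives
$$\frac{R(h)}{|\det Q|^m}+\frac{C^2}{4\theta}\le|\mathcal N|^{1/n}\Big(\frac2{m\gamma|\det Q|^m}+\frac{4\theta}{\gamma^2}+\frac{C^2}{4\theta}\Big).$$
Taking $\theta$ small and then $n$ large yields $R(h)\le3/(m\gamma)$. ∎

## Proof for Theorem 3

Sufficiency is Theorem 1. A family that is not ordered contains two incomparable models with the same noisy marginal. Both of their ratios have a positive off-diagonal entry. If the models are positive, they undercut each other and Theorem 2 applies.

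In the binary case, Example 1 lets us assume $e'_{-1}>e_{-1}$ and $e_{+1}>e'_{+1}$. Then $(Q'Q^{-1})_{-1,+1}>0$, and row $+1$ of $Q$ is positive because $0<e_{+1}<1$. So $\nu'$ undercuts $\nu$. The other direction is symmetric. ∎

## Proof for Lemma 2

On any distribution, $\mathbb E\,\ell_{\rm peer}=\mathbb E[\sum_j\tilde p_jf_j-f_{\tilde Y}]$ is linear in $f$. By independence, the added term has expectation $\frac\lambda2J_{\hat p}^2$. This is convex because $J_{\hat p}$ is convex and nonnegative. Both terms are continuous under bounded convergence.

Under (3), $\mathbb E\,\ell(f(X),\tilde Y)=\kappa R_\ell+J_e$. The subtracted peer term has expectation $J_{\tilde p}=\kappa J_p+J_e$. Their difference gives the formula. ∎

## Proof for Theorem 4

Put $D=\kappa/\lambda\ge2/\gamma$. By (1) and (2), $0<J_{\hat p}(f^*)\le2/\gamma$, and $J_{\hat p}(sf^*)=sJ_{\hat p}(f^*)$ for $s\ge1$. So some $f_0=sf^*$ has $R_\ell(f_0)=0$ and $J_{\hat p}(f_0)=D$.

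Since $\ell\ge0$, we have $|J_p-J_{\hat p}|\le\delta J_{\hat p}$. Lemma 2 gives $\Phi_{\rm peer}(f_0)/\kappa\le-(1-\delta)D+D/2$. For every $h$, it also gives
$$\frac{\Phi_{\rm peer}(h)}\kappa\ge R_\ell(h)-(1+\delta)J_{\hat p}(h)+\frac{J_{\hat p}(h)^2}{2D}\ge R(h)-\frac{(1+\delta)^2D}2 .$$
Subtracting,
$$R(h)\le\frac{\Phi_{\rm peer}(h)-\Phi_{\rm peer}(f_0)}\kappa+D\Big(2\delta+\frac{\delta^2}2\Big),$$
which proves the bound. If $\hat p=p$, both nonnegative terms in (4) vanish at $f_0$. So $f_0$ is a minimizer, and both terms vanish at every minimizer. ∎

## Proof for Theorem 5

Part 1 follows from the last display, since $1/2\le\kappa\le1$ and $D\le4/\gamma$.

For part 2, take $\gamma_0=10^{-6}$. We may assume $\delta\le1/100$, since reducing $\delta$ to this value leaves $\min\{1,\delta/\gamma\}$ unchanged. Put
$$g=17\gamma,\qquad\sigma=100g\le\tfrac1{100},\qquad\beta=\min\Big\{\frac12,\frac\delta{3000g}\Big\}.$$

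**The problems.** In problem $s\in\{+1,-1\}$, the noisy label is uniform and
$$\mathbb P_s(Y=y\mid\tilde Y=j)=q_{jy}+\frac{sy\delta}2,\qquad q_{jy}=\frac12+\frac{jy}4.$$
Then $\delta_p=s\delta$ and $\kappa=\operatorname{Cov}(Y,\tilde Y)/\operatorname{Var}(Y)=1/(2-2\delta^2)$. Both models lie in $\mathcal N_\delta$.

Independently of the labels, an example is *near* with probability $\beta$, and *middle* or *far* with probability $(1-\beta)/2$ each. With $d_{+1}=16$ and $d_{-1}=1$, set
$$T=Y\big(g+d_{sY}1\{\text{far}\}\big).$$
Let $v_{\pm1}$ be the standard basis of $\mathbb R^2$. Set $V=v_Y$ on middle and far examples. On near examples, draw $V$ uniformly from the four vectors $\pm\sigma v_{\pm1}$. The score $T/g$ satisfies $1\le YT/g\le1/\gamma$, so both problems have margin $\gamma$.

Define good and bad scores as in the proof of Theorem 2. A bad score has error at least $\beta(1-\delta)/8\ge\beta/9$. It therefore suffices to contradict (7).

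**A bad score with the same means.** Let $f=w_TT+\langle w,V\rangle+w_0$ be good in problem $+1$. The near examples force $w_Tg\ge\sigma|w_y|+|w_0|$ for $y=\pm1$. So $w_T>0$, and we rescale to $w_T=1$. Then $|f|\le2g$ on near examples, and $|f-Yd_Y1\{\text{far}\}|\le1/50$ everywhere.

Put $a_y=\mathbb E_{+1}[yf\mid Y=y]$, $\bar a=a_{+1}+a_{-1}$ and $b_y=a_y+y\delta\bar a$. Since $|a_y-(1-\beta)d_y/2|\le1/50$,
$$0<\bar a\le9,\qquad a_{+1}-3a_{-1}\ge3,\qquad0.14\le b_y\le9.$$
In problem $-1$, take $h=c_{+1}V_{+1}-c_{-1}V_{-1}$, where $c_y=b_y/(1-\beta)\le18$. This score is bad because its $T$ coefficient is zero. We have $\mathbb E_{-1}[yh\mid Y=y]=b_y$, and hence
$$\mathbb E_{-1}[h\mid\tilde Y=j]=\sum_yq_{jy}\,ya_y+\frac{\delta\bar a}2=\mathbb E_{+1}[f\mid\tilde Y=j].$$

**Comparison of tails.** We claim that, for all $j,y\in\{\pm1\}$ and $x\ge0$,
$$\mathbb E_{-1}[(yh-x)_+\mid\tilde Y=j]\le\mathbb E_{+1}[(yf-x)_+\mid\tilde Y=j]. \tag{8}$$
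Since $\sigma\max_yc_y\le\min_yc_y$, the left side vanishes for $x\ge c_y$. For $0\le x\le c_y$, write $q^\pm=q_{jy}\pm y\delta/2$. Near examples contribute at most $18\beta\sigma$ to the left side. So the right side minus the left side is at least $\Delta(x)-18\beta\sigma$, where
$$\Delta(x)=(1-\beta)\Big(q^+\,\mathbb E_{+1}[(yf-x)_+\mid Y=y,\text{ not near}]-q^-(c_y-x)\Big).$$

The slope of $\Delta$ is always at least $-\delta$. For $x>1/50$, only far examples can have $yf>x$, so the slope is at least $(1-\beta)(q^--q^+/2)\ge0$. Moreover $\Delta(0)\ge q^+a_y-q^-b_y-2\beta g$, and
$$q^+a_y-q^-b_y=y\delta(a_y-q_{jy}\bar a)+\frac{\delta^2\bar a}2\ge\frac{\delta(a_{+1}-3a_{-1})}4\ge\frac{3\delta}4.$$
Consequently
$$\Delta(x)-18\beta\sigma\ge\frac{3\delta}4-\frac\delta{50}-1802\beta g>0,$$
which proves (8).

**The contradiction.** By Strassen's theorem (1965) on the line, bounded variables with $\mathbb ES=\mathbb EU$ and $\mathbb E(S-x)_+\le\mathbb E(U-x)_+$ for all real $x$ admit a coupling with $\mathbb E[U\mid S]=S$. Given each noisy label, (8) with $y=+1$ supplies these inequalities for $x\ge0$. Together with the equality of means, (8) with $y=-1$ supplies them for $x\le0$. Thus $h\le_{\rm cx}f$, and this persists when we undo the rescaling.

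The map $(Y,\tilde Y,T,V_{+1},V_{-1})\mapsto(-Y,-\tilde Y,-T,V_{-1},V_{+1})$ exchanges the two problems. So for every good score $f_s$ of problem $s$, there is a bad score $h_{-s}$ of problem $-s$ with $h_{-s}\le_{\rm cx}f_s$. If (7) held, Lemma 3 would give
$$\Phi(f_{+1})<\Phi(h_{+1})\le\Phi(f_{-1})<\Phi(h_{-1})\le\Phi(f_{+1}),$$
which is impossible. ∎

## Proof for Theorem 6

Fix a noisy marginal $\tilde p$ and let $\kappa_0=\min_i\tilde p_i/p_i$. The members of $\mathcal P_p$ with this marginal have matrices
$$Q_\kappa=\kappa I+\mathbf 1(\tilde p-\kappa p),\qquad0<\kappa\le\kappa_0 .$$
We have $\det Q_\kappa=\kappa^{K-1}$ and $Q_\kappa^{-1}=(I-\mathbf 1(\tilde p-\kappa p))/\kappa$. Hence, for invertible stochastic $Q'$,
$$Q'\succeq Q_\kappa\iff Q'_{ki}\le\tilde p_i-\kappa p_i\ \text{ for all }k\ne i. \tag{9}$$
So $\mathcal P_p$ is ordered, and Theorem 1 applies.

Now let $\nu'=(p',Q')$ be positive with marginal $\tilde p$, and suppose $\mathcal P_p\cup\{\nu'\}$ is convexly learnable. For $\kappa<\kappa_0$ the matrix $Q_\kappa$ is positive, so Theorem 3 makes it comparable with $Q'$.

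If $|\det Q'|=\kappa^{K-1}$ for some such $\kappa$, Lemma 1 gives $Q'=Q_\kappa$. Then $p'=p$, so $\nu'\in\mathcal P_p$. Otherwise $|\det Q'|\ge\kappa_0^{K-1}$, and Lemma 1 forces $Q'\succeq Q_\kappa$ for all $\kappa<\kappa_0$. Let $\kappa\uparrow\kappa_0$ in (9), with $i$ minimizing $\tilde p_i/p_i$. This gives $Q'_{ki}=0$ for $k\ne i$, contradicting positivity. ∎

## Proof for Corollary 1

All these models have the uniform noisy marginal. For levels $a\ge0$ and $b>0$,
$$Q_aQ_b^{-1}=\frac abI+\Big(1-\frac ab\Big)Q_b^{-1}. \tag{10}$$

In part 1, for $0<b<1/2$, the inverse $Q_b^{-1}$ is a positive multiple of $\sum_{k=0}^{K-1}(-r)^k\Pi^k$, where $r=b/(1-b)$. By (10), $Q_\epsilon Q_{\epsilon'}^{-1}$ has a positive coefficient on $\Pi^2$, which is off-diagonal because $K\ge3$. Likewise $Q_{\epsilon'}Q_\epsilon^{-1}$ has a positive coefficient on $\Pi$; for $\epsilon=0$ this is immediate. Every column of each ratio thus has a positive off-diagonal entry. Both noise matrices have positive diagonals, so taking $i=j$ shows that the models undercut each other. Apply Theorem 2.

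In part 2, all matrices are positive and have positive determinant. Computing cofactors shows that the off-diagonal entries of $Q_b^{-1}$ are
$$\frac{b(7b-3)}{9\det Q_b}\qquad\text{and}\qquad\frac{b(7b-6)}{9\det Q_b}.$$
The second is always negative. For $0<a<b$, (10) therefore shows that $Q_b\succeq Q_a$ never holds, and that $Q_a\succeq Q_b$ holds exactly when $b\le3/7$. Apply Theorem 3. ∎
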